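# Quantized Belief Propagation on Trees with Optimal Power Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a reversible and invertible Markov kernel on $q$ states, mixed with noise and run down a $d$-ary tree. Belief propagation recovers information about the root from distant leaves up to a critical noise level, which we assume is positive. We ask how far this threshold moves when every message is restricted to $L$ values. We show that the shift is $O(L^{-2/(q-1)})$, the power law of channel degrading and upgrading, and that it is $O(L^{-2})$ when the threshold equals the Kesten–Stigum bound. Both laws are optimal, even for randomized rules that vary from vertex to vertex. For the binary symmetric channel the shift is $\Theta(L^{-2})$ for every $d\ge2$, which determines the exponent in the accuracy–memory tradeoff of Jain, Koehler, Liu and Mossel. For the ferromagnetic Potts model with $d$ large, the shift is $\Theta(L^{-2})$ if $q=3$ and $\Theta(L^{-2/(q-1)})$ if $q\ge5$. For every $q$, some kernel obeys the latter law for all large $d$.

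## I. Introduction

Gallager's thesis [1] contains two kinds of iterative decoders. One, now called belief propagation (BP), passes real-valued messages. The other passes single bits and tolerates less noise. Implemented decoders lie in between, with messages taking $L$ values. Their thresholds are computed by density evolution [2], and a common design principle is to choose each lookup table so as to lose little mutual information [3].

The price of a single quantization is well understood, largely because of its role in constructing polar codes [4]. A channel with $q$ inputs can be degraded to $L$ outputs at a loss of $O(L^{-2/(q-1)})$ in mutual information [6], [7], and some channels force such a loss [5]. Ordentlich and Tal [8] proved the same law for upgrading, and gave fast one-hot algorithms for both directions.

An iterative algorithm, however, is judged by its threshold. Adding up the losses of the individual steps says nothing about the threshold, since the number of steps is unbounded. Nor does the existence of hard channels give a converse, since the algorithm quantizes only channels of its own making.

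The basic model for this question is reconstruction on trees. For the binary symmetric channel, the threshold of BP is the Kesten–Stigum bound [10], [11]. Evans, Kenyon, Peres and Schulman [9] conjectured that no recursive algorithm with bounded memory attains it; see [12] for one-bit messages. Jain, Koehler, Liu and Mossel [13] proved the conjecture, and bounded the gap above and below by powers of $L$. To our knowledge, the exponent remained unknown. For other channels BP can beat the Kesten–Stigum bound [14], as it does for the Potts model with $q\ge5$ [15]. In that regime there is no formula for the threshold, and we know of no earlier bound on the rate at which quantized algorithms approach it.

The main contribution of this paper is to show that the single-step power law also governs the threshold. For every reversible, invertible kernel with a nontrivial threshold, the gap is $O(L^{-2/(q-1)})$, and it is $O(L^{-2})$ if the Kesten–Stigum bound is tight (Theorem 3). The first bound is optimal on trees of large degree, for kernels whose threshold stays away from the Kesten–Stigum bound and whose states cannot be merged symmetrically (Theorem 11). These include the Potts model with $q\ge5$, and some kernel for every $q$. The key idea in the converse is to upgrade all but one of the messages entering each vertex. The upgraded channels turn out to be hard to degrade, so the remaining message pays the full price.

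Our second contribution concerns continuous transitions, at every degree. There we prove that bounded memory never attains the threshold. If moreover the information grows at most linearly past the threshold, the gap is $\Theta(L^{-2})$ (Theorem 7). This covers the setting of [13].

Several ingredients come from earlier work. The less-noisy order was applied to BP in [19], [20]. That messages are nearly Gaussian close to a continuous transition is a central idea of [13]. Our moment expansions follow [18], [15], and the contraction of weak signals is due to Janson and Mossel [17]. Turning a local loss into a shift of a critical point is in the spirit of [21].

Section II defines the problem, and Section III sets up the comparison of channels. The algorithm is given in Section IV and analyzed in Section V. Sections VI and VII contain the two converses. A central limit theorem used in both is proved in the Appendix.

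## II. Setting

Let $\mathcal X$ be an alphabet of size $q\ge2$, and let $\pi$ be a positive distribution on it. Throughout, $K$ is an invertible stochastic matrix that is reversible with respect to $\pi$. For $0\le\theta\le1$, put
$$M_\theta(x'|x)=\theta K(x'|x)+(1-\theta)\pi(x').$$
The root of a $d$-ary tree of depth $n$, with $d\ge2$, has state $X\sim\pi$. Each child obtains its state by passing its parent's state through an independent copy of $M_\theta$. Taking $K=I$ and $\pi$ uniform gives the ferromagnetic *Potts model*, which for $q=2$ is the binary symmetric channel.

Let $W_{\theta,n}$ be the channel from the root to the leaves. Write $\iota(W)=\chi^2(P_{XY}\|P_XP_Y)$ for the $\chi^2$-information of a channel $W$ with input law $\pi$. It tends to zero if and only if the mutual information does. Define
$$\iota_\infty(\theta)=\lim_{n\to\infty}\iota(W_{\theta,n}),\qquad \theta_c=\inf\{\theta:\iota_\infty(\theta)>0\}.$$

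In an *$L$-level algorithm*, every vertex $v$ emits one of $L$ messages. A leaf's message is a function of its state. Any other message is a function of the children's messages. These functions may use private randomness and may depend on $v$. Let $Q_v$ be the channel from the state of $v$ to its message, and let $\iota_{L,n}(\theta)$ be the largest possible value of $\iota(Q_{\rm root})$. Define
$$\iota_L(\theta)=\lim_{n\to\infty}\iota_{L,n}(\theta),\qquad \theta_L=\inf\{\theta:\iota_L(\theta)>0\}.$$
An empty infimum is taken to be $1$. Our figure of merit is $\theta_L-\theta_c\ge0$.

The limits exist because a leaf can simulate a subtree below it, so the set of attainable root channels shrinks with $n$. They are nondecreasing in $\theta$, because a vertex can simulate a smaller $\theta$ by occasionally replacing an incoming message with an independent sample.

Let $\lambda$ be the largest modulus of an eigenvalue of $K$ on functions of $\pi$-mean zero. The *Kesten–Stigum bound* is
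$$\theta_{\rm KS}=1/(\lambda\sqrt d),$$
and $\theta_c\le\theta_{\rm KS}$ [10].

Unless stated otherwise, $c$, $C$ and the constants in asymptotic notation may depend on $\pi$, $K$ and $d$. They never depend on $L$, on the depth, or on the algorithm. The *height* of a vertex is its distance from the leaves.

## III. Likelihood Vector Representation

### A. Notation

Functions on $\mathcal X$ carry the inner product $\langle f,g\rangle=\sum_x\pi(x)f(x)g(x)$, under which $K$ is self-adjoint. Let $\mathcal H$ be the space of mean-zero functions, $k=q-1$ its dimension, and $P$ the orthogonal projection onto it.

For a channel $W$ with input $X\sim\pi$ and output $Y$, define the random vectors
$$\ell_W(x)=\frac{\mathbb P(X=x\mid Y)}{\pi(x)},\qquad \xi_W=\ell_W-1\in\mathcal H .$$
Let $\Gamma_W$ be the covariance operator of $\xi_W$. Then $0\le\Gamma_W\le I$ and $\iota(W)=\operatorname{tr}\Gamma_W$. We use three rules.

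1. If $Q$ is obtained by processing $Y$ into $Z$, then $\ell_Q=\mathbb E[\ell_W|Z]$. In this case $Q$ is *degraded* with respect to $W$, and $W$ is *upgraded* with respect to $Q$.
2. If $M_\theta W$ denotes $M_\theta$ followed by $W$, then $\xi_{M_\theta W}=\theta K\xi_W$.
3. Let $W=W_1\otimes\cdots\otimes W_r$ feed one input to $r$ independent channels. Put $\Pi=\prod_i\ell_{W_i}$ and $D=\langle\Pi,1\rangle$. Then $\ell_W=\Pi/D$, and the outputs have density $D$ with respect to the product of their marginals. Expectation under this product is written $\mathbb E_\otimes$.

### B. Comparing channels

For $p>0$ with $\langle p,1\rangle=1$, and $u\in\mathcal H$, put
$$\chi_W(p,u)=\mathbb E\,\frac{\langle u,\ell_W\rangle^2}{\langle p,\ell_W\rangle}.$$
If the input has law $p\pi$ and $f=u/p$, then
$$\chi_W(p,u)=\operatorname{Var}f(X)-\mathbb E\operatorname{Var}(f(X)\mid Y).\tag{1}$$
We write $W\succcurlyeq V$ if $\chi_W\ge\chi_V$ everywhere. This is the less-noisy order [22]. By (1), it holds whenever $W$ is upgraded with respect to $V$. It is also preserved by $\otimes$ (cf. [23]): replace one factor at a time, and apply (1) conditionally on the other outputs. Finally, it is preserved by prefixing $M_\theta$, since
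$$\chi_{M_\theta W}(p,u)=\chi_W(M_\theta p,M_\theta u)=\theta^2\,\mathbb E\,\frac{\langle Ku,\xi_W\rangle^2}{1-\theta+\theta\langle Kp,\ell_W\rangle}.\tag{2}$$
Note that $M_\theta p\ge1-\theta$.

Replacing $\theta$ by $\theta'=(1-\delta)\theta$ multiplies the denominator in (2) by at least $1-\delta$. If $\theta\le1/2$, it multiplies it by at most $1+\delta$. Hence
$$(1-3\delta)\chi_{M_\theta W}\le\chi_{M_{\theta'}W}\le(1-\delta)\chi_{M_\theta W},\tag{3}$$
where the left inequality assumes $\theta\le1/2$. For small $\theta$, (2) also gives
$$\chi_{M_\theta W}(p,u)=(1+O(\theta))\,\theta^2\langle Ku,\Gamma_WKu\rangle,\tag{4}$$
with a constant depending only on $\pi$.

### C. Weak channels

**Lemma 1.** There is a $B$ depending only on $\pi$ such that, if $\sigma=\sum_i\iota(W_i)\le1$, then
$$\Gamma_{W_1\otimes\cdots\otimes W_r}\le\sum_i\Gamma_{W_i}+B\sigma^2I .$$

*Proof.* Let $f\in\mathcal H$ be a unit vector and $S=\langle f,\Pi\rangle$. We must bound $\mathbb E_\otimes[S^2/D]$. Since $1/D=2-D+(D-1)^2/D$ and $S^2\le CD^2$,
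$$S^2/D\le F(\Pi):=S^2(2-D)+CD(D-1)^2 .$$
The polynomial $F$ has degree three. A monomial $\mu$ of degree at most three satisfies $\mathbb E\mu(\ell_{W_i})=1+O(\iota(W_i))$. Therefore
$$\mathbb E_\otimes\mu(\Pi)=\prod_i\mathbb E\mu(\ell_{W_i})=1+\sum_i\big(\mathbb E\mu(\ell_{W_i})-1\big)+O(\sigma^2).$$
As $F(1)=0$, we get $\mathbb E_\otimes F(\Pi)=\sum_i\mathbb EF(\ell_{W_i})+O(\sigma^2)$. For a single factor $D=1$, so $\mathbb EF(\ell_{W_i})=\langle f,\Gamma_{W_i}f\rangle$. All constants depend only on $\pi$. ∎

**Corollary 2.** For each $\kappa<1$ there is a $\sigma_0>0$, depending only on $\pi$ and $\kappa$, with the following property. Suppose $d\theta^2\lambda^2\le\kappa$, and all vertices of some height satisfy $d\,\iota(M_\theta Q_v)\le\sigma_0$. Then the information decays geometrically above that height, with or without quantization.

*Proof.* Let $s$ be the maximum of $d\,\iota(M_\theta Q_v)$ at one height. By Lemma 1, the maximum at the next height is at most $\kappa(s+kBs^2)$. Choose $\sigma_0\le1$ with $\kappa(1+kB\sigma_0)<1$. ∎

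Applying this at the leaves, with $\theta$ small, shows that $\theta_c>0$.

## IV. The Algorithm

### A. The Kesten–Stigum case

Suppose $\theta_c=\theta_{\rm KS}<1$. Here a scalar message suffices. Let
$$\epsilon=B_0/L^2,\qquad\theta=(1+\epsilon)\theta_{\rm KS},\qquad a=\sqrt{\epsilon/(4d)},$$
where $B_0$ is a large constant. Let $P_1$ project onto the eigenfunctions of $K$ in $\mathcal H$ with eigenvalue $\pm\lambda$, and let $f$ be a unit vector in its range. Fix a grid $z_1<\dots<z_L$ with $z_L=-z_1=L/200$ whose arctangents are equally spaced.

A leaf in state $x$ sends $af(x)$. A vertex with state $X$ that receives $A_1,\dots,A_d$ takes three steps.

1. Compute $U=d^{-1/2}\sum_iA_i$ and clip it to $[z_1,z_L]$.
2. Round the result at random to one of its two neighboring grid points, preserving the mean. Call the outcome $\hat U$.
3. Send $A=\gamma(\hat U-\mathbb E\hat U)$, where $\gamma>0$ is chosen so that $m(x)=\mathbb E[A|X=x]$ satisfies $\|P_1m\|=a$.

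The numbers $\gamma$ and $\mathbb E\hat U$ depend only on the height. Step 2 is the splitting operation used in binary upgrading [4], [8].

### B. The general case

Suppose $\theta_c<\min\{\theta_{\rm KS},1\}$. A *lumping* is a partition of $\mathcal X$ such that $K$ preserves the space of functions that are constant on classes. The classes of the vertices then form a process of the same type, on a possibly smaller alphabet. Claim 5 below specifies a lumping, and each leaf sends its class.

Suppose the messages at height $n$ have channel $Q_n$. Their parent sees the channel $V=(M_\theta Q_n)^{\otimes d}$, and degrades it to $L$ outputs by the one-hot algorithm of [7], [8, Section VI]. That algorithm returns a deterministic quantizer whose channel $Q_{n+1}$ satisfies
$$I(\pi,V)-I(\pi,Q_{n+1})\le64(q-1)\lfloor L^{1/(q-1)}\rfloor^{-2}.\tag{5}$$

We can now state the performance guarantee.

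**Theorem 3.** If $\theta_c<1$, then
$$\theta_L-\theta_c=O(L^{-2/(q-1)}).$$
If in addition $\theta_c=\theta_{\rm KS}$, then $\theta_L-\theta_c=O(L^{-2})$.

## V. Proof of Theorem 3

### A. Informal Explanation

In the first case, each level amplifies the signal by $1+\epsilon$, while rounding adds variance $O(L^{-2})$. The signal therefore survives when $\epsilon$ is a large multiple of $L^{-2}$.

In the second case, BP has a nontrivial fixed point at $\theta_c$ itself. After lumping, this fixed point carries information in every direction of $\mathcal H$. A small additive loss is then a small relative loss in every $\chi(p,u)$ that can occur after an edge. By (3), a slightly larger $\theta$ repays this loss at each level, so nothing accumulates.

### B. Formal Proof

**Claim 4.** For $B_0$ large, and then $L$ large, all messages of the algorithm in Section IV-A have $\iota\ge a^2$.

*Proof.* Let $L\ge64$. Consider a grid interval of length $\Delta$ containing $z$, and let $\bar z$ be the larger modulus of its endpoints. Then
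$$\Delta\le\frac{3.15}{L-1}(1+\bar z^2)\le\frac{1+\bar z}{20}.$$
Since $\bar z\le|z|+\Delta$, it follows that
$$\Delta\le(1+|z|)/19,\qquad\Delta\le C(1+z^2)/L.\tag{6}$$

We show by induction that, for a constant $B_4$ independent of $B_0$,
$$\mathbb EA=0,\quad\mathbb EA^2\le1,\quad\|A\|_4\le B_4,\quad\|P_1m\|=a,\quad\|m-P_1m\|\le a .$$
This holds at the leaves.

Given the parent's state, the $A_i$ are i.i.d. with bounded mean and variance. Expanding the second and fourth moments of their sum gives
$$\mathbb EU^2\le1+d\|m\|^2\le1+\epsilon/2,\qquad\|U\|_4\le d^{-1/4}B_4+C .$$
Clipping changes $U$ by at most $\mathbb EU^4/z_L^3$ in $L^1$. By (6), rounding adds variance at most $C(1+\mathbb EU^4)/L^2$. Thus, for $B_0$ large,
$$\mathbb E\hat U^2\le1+\epsilon,\qquad\mathbb E[\hat U-\mathbb E\hat U\mid X=\cdot\,]=\sqrt d\,M_\theta m+e,$$
where $\|e\|\le CL^{-3}\le\epsilon a/2$.

The $P_1$-component of this conditional mean has norm at least $(1+\epsilon/2)a$. Hence $\gamma\le(1+\epsilon/2)^{-1}$, and the new message has second moment at most $1$.

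The remaining component has norm at most $(1+\epsilon)(\lambda'/\lambda)a+\epsilon a/2$, where $\lambda'<\lambda$ bounds the other eigenvalues in modulus. This is at most $a$ for large $L$.

By (6), the $L^4$ norm of the new message is at most $\frac{20}{19}2^{-1/4}B_4+C$. This is at most $B_4$ for a suitable $B_4$, which completes the induction.

Finally, $m=\mathbb E[A\xi]$, so $a^2\le\|m\|^2\le\iota$ by Cauchy–Schwarz. ∎

**Claim 5.** Suppose $\theta_c<\min\{\theta_{\rm KS},1\}$. Then $\iota_\infty(\theta_c)>0$. Moreover, there is a lumping with at least two classes, and a channel $R$ on its classes, such that $R$ is equivalent to $(M_{\theta_c}R)^{\otimes d}$ and $\Gamma_R$ is positive definite.

*Proof.* Suppose $\iota(W_{\theta_c,n})\to0$. Each $\iota(W_{\theta,n})$ is continuous in $\theta$. So the hypothesis of Corollary 2 holds at some height for some $\theta>\theta_c$, contradicting the definition of $\theta_c$.

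The likelihood vectors of $W_{\theta_c,n}$ form a bounded reverse martingale. Let $R$ be a channel whose likelihood vector has the limiting law. Write $M=M_{\theta_c}$. In the recursion $W_{\theta_c,n+1}=(MW_{\theta_c,n})^{\otimes d}$ we have $D\ge(1-\theta_c)^d$, so rules 2 and 3 pass to the limit. Hence $R$ is a fixed point, and $\iota(R)>0$.

Let $\mathcal A$ be the linear span of the support of $\ell_R$. It contains $1=\mathbb E\ell_R$. By rule 3 and multilinearity, it is spanned by the products $\prod_{i\le d}Mf_i$ with $f_i\in\mathcal A$. Taking all but one of the $f_i$ equal to $1$ gives $M\mathcal A\subseteq\mathcal A$, and equality holds because $M$ is invertible. Taking all but two equal to $1$ then shows that $\mathcal A$ is closed under products.

Thus $\mathcal A$ consists of the functions constant on the classes of a partition, and this partition is a lumping. The channel $R$ depends only on the class of its input. Its likelihood vectors span all functions of the class, which means that $\Gamma_R$ is positive definite on the lumped alphabet. ∎

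We now work on the lumped alphabet, which has at most $q$ letters.

**Lemma 6.** There is a $C$ such that, for $L$ large, $\delta=CL^{-2/(q-1)}$ and $\theta=\theta_c/(1-\delta)$, the algorithm in Section IV-B satisfies
$$M_\theta Q_n\succcurlyeq M_{\theta_c}R\quad\text{for all }n.$$

*Proof.* We may assume $\theta\le(1+\theta_c)/2$. The channel $Q_0$ is noiseless, so the case $n=0$ follows from (3).

Assume the statement for $n$. Then $V=(M_\theta Q_n)^{\otimes d}\succcurlyeq R$. Write $Q=Q_{n+1}$. By (5) and Pinsker's inequality,
$$\mathbb E\|\ell_V-\ell_Q\|^2=O(L^{-2/(q-1)}).$$
Let $p\ge1-\theta$. On the set of likelihood vectors, the function $\ell\mapsto\langle u,\ell\rangle^2/\langle p,\ell\rangle$ has Hessian $O(\|u\|^2)$. Expand it around $\ell_Q$. The linear term has mean zero by rule 1, so
$$\chi_Q(p,u)\ge\chi_R(p,u)-O(L^{-2/(q-1)})\|u\|^2 .$$
By Claim 5, $\chi_R(p,u)\ge\pi_{\min}\langle u,\Gamma_Ru\rangle\ge c\|u\|^2$. Hence $\chi_Q(p,u)\ge(1-\delta)\chi_R(p,u)$ for a suitable $C$. Now (2) and (3) give
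$$\chi_{M_\theta Q}\ge(1-\delta)\chi_{M_\theta R}\ge\chi_{M_{\theta_c}R}.\qquad∎$$

*Proof of Theorem 3.* If $\theta_c=\theta_{\rm KS}$, Claim 4 gives $\theta_L\le(1+B_0L^{-2})\theta_c$. Otherwise, Lemma 6 gives $\iota(Q_n)\ge\iota(M_{\theta_c}R)>0$ for all $n$, so $\theta_L\le\theta_c/(1-\delta)$. ∎

Lemma 6 uses nothing about the quantizer except (5). So when $\theta_c<\min\{\theta_{\rm KS},1\}$, any design that loses at most $\Delta$ nats per vertex on the lumped alphabet moves the threshold by $O(\Delta)$.

## VI. A Converse for Continuous Transitions

**Theorem 7.** Suppose $\theta_c<1$ and $\iota_\infty(\theta_c)=0$. Then $\theta_L>\theta_c$ for every $L$. If moreover $\iota_\infty(\theta)=O(\theta-\theta_c)$ as $\theta\downarrow\theta_c$, then
$$\theta_L-\theta_c=\Theta(L^{-2}).$$
All these hypotheses hold for the binary symmetric channel with any $d\ge2$, and for the three-state Potts model with $d$ large.

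The proof shows that a nearly optimal message looks Gaussian down to a scale of order $\sqrt{\theta-\theta_c+\iota_\infty(\theta)}$. A variable with $L$ values cannot look Gaussian below scale $1/L$. We need a uniform version of Prokhorov's local limit theorem [24].

**Definition 8.** A random vector is *$\beta$-spread* if its law dominates a measure that has mass $\beta$, has density at most $1/\beta$, and is supported in the centered ball of radius $1/\beta$.

**Lemma 9.** Fix a dimension and $\beta>0$. Let $A_1,\dots,A_N$ be independent centered vectors with $\mathbb E\|A_i\|^3\le1/\beta$ and average covariance $\Sigma\ge\beta I$. Suppose at least $N^{3/4}$ of them are $\beta$-spread. Then the total variation distance between $N^{-1/2}\sum_iA_i$ and $\mathcal N(0,\Sigma)$ tends to zero as $N\to\infty$, uniformly over such families.

**Lemma 10.** Suppose $\theta_{\rm KS}<1$. If $d\theta^2\lambda^2=1+\epsilon>1$ and $\iota_L(\theta)>0$, then
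$$\epsilon+\iota_L(\theta)\ge cL^{-2}.$$

*Proof.* Put $\eta=\epsilon+\iota_L(\theta)$. We may assume that $\eta$ is below any fixed constant.

Let $s_n$ be the largest operator norm of $\Gamma_{Q_v}$ attainable at height $n$. This sequence is nonincreasing, with a limit $s\in(0,\eta]$. Fix $n_0$ such that $\bar s:=s_{n_0}\le(1+\eta)s$. From now on all heights are at least $n_0$.

*Step 1: linearization.* Consider a vertex and the messages of its $N=d^h$ descendants $h$ levels below, with vectors $\xi_1,\dots,\xi_N$. Let $\xi^*$ be the vector of the channel from the vertex to all these messages. Put $\rho=\sum_{i<j}\|\xi_i\|\|\xi_j\|$.

Relative to the product of the marginals, the likelihood of the messages is $1+\sum_iM_\theta^h\xi_i+O_h(\rho)$, and it is at least $(1-\theta)^N$. Hence their joint density $D$ and the vector $\xi^*$ satisfy
$$D=1+O_h(\rho),\qquad\xi^*=\sum_iM_\theta^h\xi_i+O_h(\rho).\tag{7}$$

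*Step 2: moments.* Let $w_n$ be the largest value of $\mathbb E\|\xi_{Q_v}\|^4$ at height $n$. For $h=1$, (7) gives
$$D\|\xi^*\|^4=\Big\|\sum_iM_\theta\xi_i\Big\|^4+O\Big(\rho\sum_i\|\xi_i\|^3\Big).$$
Apply $\mathbb E_\otimes$, and note that quantization does not increase the fourth moment. We get
$$w_{n+1}\le\Big(\frac{(1+\epsilon)^2}{d}+C\sqrt{\bar s}\Big)w_n+C\bar s^2 .$$
Thus $w_n\le C\bar s^2$ from some height $n_1$ on.

Next, apply Lemma 1 at each of the $h$ levels. If $\eta$ is small in terms of $h$, all intermediate covariances have norm at most $2\bar s$, and $(1+\epsilon)^h\le2$. Therefore
$$\operatorname{Cov}(\xi^*)\le\sum_iM_\theta^h\operatorname{Cov}(\xi_i)M_\theta^h+Ch\bar s^2I,\tag{8}$$
with $C$ independent of $h$.

*Step 3: refining the scale.* A *score* is a variable $A=\langle f,\xi_{Q_v}\rangle/\sqrt{\bar s}$ with $f\in\mathcal H$ and $\|f\|\le1$. Its *deficit* is $\delta(A)=1-\mathbb EA^2\ge0$. Let $\tau(A)$ be the least $\tau$ such that $A$ plus independent $\mathcal N(0,\tau)$ noise is within total variation $0.1$ of $\mathcal N(0,1+\tau)$. Every larger $\tau$ has the same property. Moreover $\tau(A)\le100$, since shifting $\mathcal N(0,\tau)$ by $z$ moves it by at most $|z|/(2\sqrt\tau)$ in total variation.

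We claim that there are constants $h$ and $B_1$ such that every score at height at least $n_1+th$ satisfies
$$\tau(A)\le B_1(\delta(A)+\eta)+100\cdot2^{-t}.\tag{9}$$
This is trivial for $t=0$. Assume it for $t$, and let $A$ be a score at height at least $n_1+(t+1)h$. Taking $B_1\ge10^4$, we may assume $\delta:=\delta(A)\le0.01$.

Define
$$A^*=\frac{\langle f,\xi^*\rangle}{\sqrt{\bar s}},\qquad A_i=\frac{\langle\lambda^{-h}K^hf,\xi_i\rangle}{\sqrt{\bar s}},\qquad U=\frac1{\sqrt N}\sum_iA_i .$$
The $A_i$ are scores; let $\bar\delta$ be their average deficit. Since $A$ is a conditional expectation of $A^*$, (8) gives
$$\bar\delta+\mathbb E(A^*-A)^2\le\delta+Ch\eta.\tag{10}$$
In particular $\bar\delta\le0.02$. By (7), $\mathbb E(A^*-U)^2\le C_h\eta$, and the joint law of the $A_i$ is within $C_h\eta\le0.01$ of the product law.

At least half of the $A_i$ have deficit at most $2\bar\delta$. To $\lceil N^{3/4}\rceil$ of these, add independent Gaussian noise of variance
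$$\tau'=\min\{100,\;B_1(2\bar\delta+\eta)+100\cdot2^{-t}\}.$$
By induction, they become spread with an absolute constant. The noise added to $U$ has variance only $\tau''\le2N^{-1/4}\tau'$.

By Step 2, the third moments are bounded independently of $h$. So for $h$ large, Lemma 9 places the noisy $U$, under the product law, within $0.01$ of $\mathcal N(0,1-\bar\delta+\tau'')$. That law is within $0.02$ of $\mathcal N(0,1+\tau'')$.

After adding further noise of variance $100\,\mathbb E(A-U)^2$, we may replace $U$ by $A$ at a cost of $0.05$. The four errors sum to less than $0.1$. Using (10),
$$\tau(A)\le2N^{-1/4}\Big[B_1\big(2\delta+(2Ch+1)\eta\big)+100\cdot2^{-t}\Big]+200\delta+C_h'\eta .$$
Choose $h$ so large that also $2d^{-h/4}(2Ch+2)\le1/2$. Then choose $B_1\ge\max\{10^4,2C_h'\}$. This proves (9) for $t+1$.

*Step 4: counting values.* At every height, some algorithm has a score with deficit at most $1-s/\bar s\le\eta$. For large $t$, (9) gives $\tau=\tau(A)\le3B_1\eta$ for this score.

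The score takes at most $L$ values. Its noisy version lies within $2\sqrt\tau$ of one of them with probability at least $0.95$. Under $\mathcal N(0,1+\tau)$, the same set has probability at most $1.6L\sqrt\tau$. Hence $1.6L\sqrt\tau\ge0.85$, and so $\eta\ge cL^{-2}$. ∎

*Proof of Theorem 7.* By Claim 5, $\theta_c=\theta_{\rm KS}$. The function $\iota_\infty$ is an infimum of continuous functions, so $\iota_\infty(\theta)\to0$ as $\theta\downarrow\theta_c$. Since $\iota_L\le\iota_\infty$, Lemma 10 shows that every $\theta>\theta_L$ satisfies
$$(\theta-\theta_c)+\iota_\infty(\theta)\ge cL^{-2}.$$
Together with Theorem 3, this proves the two general statements. It remains to check the examples.

*Binary symmetric channel.* Identify each $\xi$ with its value at one input. For two channels with values $a$ and $b$, where $|b|\le\theta$, the product has information
$$\mathbb E_\otimes\frac{(a+b)^2}{1+ab}=\mathbb Ea^2+\mathbb Eb^2-2\,\mathbb Ea^2\,\mathbb Eb^2+\mathbb E_\otimes\Big[a^2b^2\frac{(a+b)^2}{1+ab}\Big].$$
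The last fraction is at most $|a+b|\le1+\theta$. Adding the children one at a time and passing to the limit gives
$$\iota_\infty\le d\theta^2\iota_\infty-(1-\theta)\theta^4\iota_\infty^2 .$$
Thus $\iota_\infty=0$ for $d\theta^2\le1$, and $\iota_\infty=O(d\theta^2-1)$ just above.

*Three-state Potts model.* Sly [15] proved that, for large $d$, $\theta_c=d^{-1/2}$ and $\iota_\infty(\theta_c)=0$. For the linear bound, put $S=P\Pi$. Since $\|S\|\le\sqrt2D$, we have $\|S\|^2/D\le\frac12+\|S\|^2$. As in Lemma 1, it follows that
$$\|S\|^2/D\le F(\Pi):=\|S\|^2(2-D)+\big(\tfrac12+\|S\|^2\big)(D-1)^2 .$$
Let $F_r=\mathbb E_\otimes F(\Pi)$ for $r$ copies of $M_\theta W_{\theta,n}$. Let $\iota$ be the information of one copy, and $\sigma=d\iota$. Then $F_1=\iota$, and expanding each monomial to second order gives
$$F_d=\sigma+\tbinom d2(F_2-2\iota)+O(\sigma^3).$$
By symmetry, $\mathbb E_\otimes\|\xi_1\xi_2\|^2=\iota^2$ and $\mathbb E_\otimes\langle\xi_1,\xi_2\rangle^2=\iota^2/2$. Terms of degree five or more contribute $O(\theta\iota^2)$. Hence
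$$F_2-2\iota=\big(\tfrac12-1+\tfrac14+O(\theta)\big)\iota^2,$$
with absolute constants in both expansions. So $F_d\le\sigma-\sigma^2/10$ when $d$ is large and $\sigma$ is small. Letting $n\to\infty$ gives $\iota_\infty\le10(d\theta^2-1)$ just above $\theta_c$. ∎

## VII. A Converse for Discontinuous Transitions

Call a lumping *proper* if it has more than one class and fewer than $q$. Call it *symmetric* if it is preserved by every permutation of $\mathcal X$ that preserves $\pi$ and $K$.

**Theorem 11.** Suppose that

- **(H1)** there is no proper symmetric lumping, and
- **(H2)** $\limsup_{d\to\infty}\theta_c/\theta_{\rm KS}<1$.

Then for every sufficiently large $d$,
$$\theta_L-\theta_c=\Theta(L^{-2/(q-1)}).$$

### A. Informal Explanation

The channel that a vertex quantizes has finitely many outputs, and may be easy to degrade. We therefore give every vertex an upgraded channel $V_v$. It consists of the true message of one child and the upgraded observations of all the other children.

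Since $d$ is large, Lemma 9 keeps the posterior of $V_v$ spread, with a constant that does not deteriorate with the height. The one true message is then an $L$-point quantization of a spread vector in $k$ dimensions, and loses $\Omega(L^{-2/k})$.

At first this loss may lie in a single direction. The siblings act as a random prior and distribute it over all directions. It then amounts to lowering $\theta$, so the algorithm is dominated by subcritical BP.

### B. Formal Proof

When $\ell_W>0$, put $\Lambda_W=P\log\ell_W$. This vector is additive under $\otimes$. The map $\Lambda\mapsto\xi$ is a diffeomorphism from $\mathcal H$ onto the open simplex $\{\xi\in\mathcal H:\xi>-1\}$. For $r>0$, let $\operatorname{Cov}_r$ denote covariance under the law proportional to $r\pi$.

**Claim 12.** For nonzero $f,g\in\mathcal H$, the function $y\mapsto\operatorname{Cov}_{e^y}(f,g)$ on $\mathcal H$ vanishes only on a null set. If $Y$ is $\beta$-spread in $\mathcal H$, then
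$$\mathbb E\operatorname{Cov}_{e^Y}(f,g)^2\ge c(\beta,\pi)\|f\|^2\|g\|^2 .$$

*Proof.* The function is analytic. Suppose it vanishes identically. Passing to two-point laws gives $(f(x)-f(x'))(g(x)-g(x'))=0$ for all $x,x'$. The graph joining states with different values of $f$ is connected, so $g$ is constant, a contradiction.

The second statement follows by compactness. The measures in Definition 8 form a weakly compact set, each of them is absolutely continuous, and we may take $f,g$ on the unit sphere. ∎

**Lemma 13.** Let $\theta_c\le\theta\le1/2$. Let $V_1,\dots,V_d$ be channels whose vectors $\xi_{V_i}$ are $\beta$-spread. Let $Q$ have $L$ outputs and be degraded with respect to $V_1$. Put $T=\bigotimes_{i\ge2}M_\theta V_i$. Then, for $p\ge1/2$,
$$\chi_{M_\theta Q\otimes T}(p,u)\le(1-cL^{-2/k})\,\chi_{M_\theta V_1\otimes T}(p,u),$$
where $c>0$ depends only on $\beta,\pi,K,d$.

*Proof.* Balls of radius $cL^{-1/k}$ around the values of $\xi_Q$ cover at most half of the spread component of $\xi_{V_1}$. Hence
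$$\mathbb E\|\xi_{V_1}-\xi_Q\|^2\ge cL^{-2/k}.\tag{11}$$
Put $b^*=M_\theta\ell_{V_1}$, $b=M_\theta\ell_Q$, $g=b^*/b-1$ and $f=u/p$. The vectors $b$ and $b^*$ are bounded above and away from zero. Since $\langle b,g\rangle=0$ and $K$ is invertible, $\|Pg\|\ge c\|\xi_{V_1}-\xi_Q\|$. Likewise, $\langle p,f\rangle=0$ gives $\|Pf\|\ge c\|u\|$.

Let the input have law $p\pi$, and let $r\pi$ be its posterior given the output of $T$. Given $r$, the estimates of $f(X)$ from $M_\theta V_1$ and from $M_\theta Q$ differ by
$$\frac{\langle rf,b^*\rangle}{\langle r,b^*\rangle}-\frac{\langle rf,b\rangle}{\langle r,b\rangle}=\frac{\langle r,b\rangle}{\langle r,b^*\rangle}\operatorname{Cov}_{rb}(f,g).$$
By (1), the difference of the two $\chi$'s therefore equals
$$\mathbb E\Big[\frac{\langle r,b\rangle^2}{\langle r,b^*\rangle}\operatorname{Cov}_{rb}(f,g)^2\Big],$$
where $(b,b^*)$ has its law under input $\pi$ and is independent of $r$.

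Given the input, $\Lambda_T$ is a sum of independent bounded vectors. The term $i=2$ is a smooth nonsingular image of $\xi_{V_2}$, whose conditional law is at least half of its unconditional law. So $\Lambda_T$ is spread. For fixed $b$, the same holds for $P\log(rb)=P\log(pb)+\Lambda_T$, with a uniform constant.

By Claim 12 and (11), the difference is at least $cL^{-2/k}\|u\|^2$. Finally, $\chi_W(p,u)\le2\|u\|^2$ for every $W$, by (1). ∎

We next pass to large degree. Until the end of the proof of Theorem 11, constants do not depend on $d$ unless we say so. The notation $o(1)$ refers to $d\to\infty$, uniformly over channels and over $\theta\le\theta_{\rm KS}$.

Let $e_x=\mathbf 1_x/\pi(x)-1$ be the centered one-hot vector, so that $\langle e_x,y\rangle=y(x)$ for $y\in\mathcal H$. For $\Sigma\ge0$ on $\mathcal H$, let $G_\Sigma$ be the channel $x\mapsto\mathcal N(\Sigma e_x,\Sigma)$. Its likelihood vector at output $y$ is proportional to
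$$x\mapsto\exp\big(y(x)-\tfrac12\langle e_x,\Sigma e_x\rangle\big).\tag{12}$$
Thus $G_\Sigma\otimes G_{\Sigma'}$ is equivalent to $G_{\Sigma+\Sigma'}$, the sum of the outputs being a sufficient statistic. Put $\Psi(\Sigma)=\Gamma_{G_\Sigma}$. This function is continuous and monotone.

**Claim 14.** Let $0\le\gamma\le1$, $V=\bigotimes_{i\le d}M_\theta W_i\otimes G_{\gamma I}$ and $\Sigma=\sum_i\Gamma_{M_\theta W_i}$. Then $\Sigma\le I$. Given any input, the mean and covariance of $\Lambda_V$ are within $o(1)$ of those for $G_{\Sigma+\gamma I}$. Moreover,
$$\Gamma_V=\Psi(\Sigma+\gamma I)+o(1).$$

*Proof.* We have $\Sigma\le d\theta^2\lambda^2I\le I$. The vector $\xi_i$ of $M_\theta W_i$ is $O(d^{-1/2})$, and input $x$ tilts its law by $1+\xi_i(x)$. Up to errors $O(d^{-3/2})$, the vector $\log(1+\xi_i)$ then has mean $\Gamma_{M_\theta W_i}e_x-\frac12\mathbb E\xi_i^2$ and covariance $\Gamma_{M_\theta W_i}$. The sums over $i$ match (12). The last statement follows from the Lindeberg central limit theorem, since $\xi_V$ is a bounded continuous function of $\Lambda_V$. ∎

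**Claim 15.** If $0\le\Sigma\le\Sigma'$, $\Sigma\ne\Sigma'$ and $\Sigma'$ is positive definite, then $\Psi(\Sigma')-\Psi(\Sigma)$ is positive definite.

*Proof.* Write the output of $G_{\Sigma'}$ as $Y+Y''$, with summands from $G_\Sigma$ and $G_{\Sigma'-\Sigma}$. Suppose the two quadratic forms agree at some $f\ne0$. Then $\mathbb E[f(X)|Y+Y'']$ is almost surely a function of $Y$.

The ranges of $\Sigma$ and $\Sigma'-\Sigma$ together span $\mathcal H$. So the derivative of this estimate along a nonzero $g$ in the second range vanishes on all of $\mathcal H$. By (12), the derivative is the posterior covariance of $f$ and $g$. This contradicts Claim 12. ∎

**Claim 16.** Assume (H1), and put $\Sigma_n=d\,\Gamma_{M_\theta W_{\theta,n}}$. For every $\sigma_0>0$ there is a $\sigma_1>0$ such that, for all large $d$, all $n$ and all $\theta\le\theta_{\rm KS}$,
$$\operatorname{tr}\Sigma_n\ge\sigma_0\quad\text{implies}\quad\Sigma_n\ge\sigma_1I .$$

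*Proof.* Otherwise, along a sequence with $d\to\infty$, the operators $\Sigma_n$ converge to a singular $\Sigma\ne0$. Since $\operatorname{tr}\Sigma_n\le kd\theta^2$, we may also assume $d\theta^2\to\alpha>0$. We have $\Sigma_{n+1}\le\Sigma_n$ by degradation, so Cla14 gives
$$\alpha K\Psi(\Sigma)K\le\Sigma .$$
Let $\mathcal S$ be the span of $1$ and the range of $\Sigma$, and let $\mathcal A$ be the algebra that $\mathcal S$ generates. By (12) and the linear independence of distinct exponentials, the likelihood vectors of $G_\Sigma$ span $\mathcal A$. The displayed inequality thus gives $K\mathcal A\subseteq\mathcal S\subseteq\mathcal A$.

As $K$ is invertible, the three spaces coincide, and they define a proper lumping. It is symmetric, because every symmetry of $(\pi,K)$ commutes with $\Sigma_n$. This contradicts (H1). ∎

*Proof of Theorem 11.* The upper bound is Theorem 3. For the lower bound, we first fix constants that do not depend on $d$.

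By (H2), there are $\kappa<1$ and $c_0>0$ such that $d\theta^2\lambda^2\le\kappa$ for all large $d$ and $\theta\le(1+c_0)\theta_c$. Take $\sigma_0$ from Corollary 2 and $\sigma_1$ from Claim 16.

By Claim 15 and compactness, there are $\gamma\in(0,1]$ and $c_1>0$ such that $\Psi(2I)\le(1-2c_1)I$ and
$$\Psi(\Sigma+\gamma I)\le\Psi(\Sigma')-2c_1I\tag{13}$$
whenever $0\le\Sigma\le\Sigma'$, $\sigma_1I\le\Sigma'\le I$, and $\Sigma$ has an eigenvalue at most $\sigma_1/2$.

Choose $\beta>0$ so that $\xi_V$ is $\beta$-spread whenever, for some input, $\Lambda_V$ has the following two properties.

- Its second moment obeys the uniform bound provided by Claim 14.
- It is within total variation $1/4$ of a law whose density is at most the peak density of $\mathcal N(0,\min\{\gamma,\sigma_1/3\}I)$.

Now fix a large $d$, and then a small $c_2>0$ depending on $d$. Put
$$\delta=c_2L^{-2/k},\qquad\theta=(1+\delta)\theta_c,\qquad\theta'=(1-\delta)\theta<\theta_c .$$
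Let $R_n=W_{\theta',n}$ and $\Sigma_n=d\,\Gamma_{M_{\theta'}R_n}$. Since $\theta'<\theta_c$, there is a first index $n^*$ with $\operatorname{tr}\Sigma_{n^*}<\sigma_0$. By (4), for $d$ large and $c_2$ small,
$$\Gamma_V\le\Gamma_{R_n}-c_1I\quad\text{implies}\quad M_\theta V\preccurlyeq M_{\theta'}R_n.\tag{14}$$

Take any $L$-level algorithm at parameter $\theta$. For each $n\le n^*$ and each vertex $v$ of height $n+1$, we construct a channel $V_v$ such that

- **(a)** $V_v$ is upgraded with respect to $Q_v$;
- **(b)** $\xi_{V_v}$ is $\beta$-spread;
- **(c)** $M_\theta V_v\preccurlyeq M_{\theta'}R_n$.

For $n=0$, take $V_v=M_\theta^{\otimes d}\otimes G_{\gamma I}$. Property (a) is clear, and the Gaussian factor gives (b). Since $\Gamma_{R_0}=I$, property (c) follows from Claim 14, the bound on $\Psi(2I)$, and (14).

Suppose the construction is done for some $n<n^*$. Let $v$ have height $n+2$, with children $1,\dots,d$. Put
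$$V=M_\theta Q_1\otimes\bigotimes_{i\ge2}M_\theta V_i .$$
This channel is upgraded with respect to $Q_v$, since its output lets us simulate every child's message. Let $\Sigma$ be the sum of the operators $\Gamma$ of its $d$ factors. Property (c) gives $\Sigma\le\Sigma_n$, and Claim 16 gives $\Sigma_n\ge\sigma_1I$.

*Case 1: $\Sigma$ has an eigenvalue at most $\sigma_1/2$.* Set $V_v=V\otimes G_{\gamma I}$. Properties (a) and (b) hold as before. Apply Claim 14 to $V_v$ and to $R_{n+1}$. With (13), this gives $\Gamma_{V_v}\le\Gamma_{R_{n+1}}-c_1I$, and (c) follows from (14).

*Case 2: $\Sigma\ge(\sigma_1/2)I$.* Set $V_v=V$. To prove (b), fix the input and apply Lemma 9 to the centered summands of $\sqrt d\,\Lambda_V$. They are independent and bounded, with average covariance $\Sigma+o(1)$.

For $i\ge2$, the $i$th summand is the image of $\xi_{V_i}$ under an injective map with derivative $\sqrt d\,\theta(K+o(1))$. Here $d\theta^2\ge\sigma_1$, and the conditional law of $\xi_{V_i}$ is at least half of its unconditional law. So these summands are spread, with a constant independent of $d$. For large $d$, the vector $\Lambda_V$ is therefore within total variation $1/4$ of a Gaussian with covariance at least $(\sigma_1/3)I$. This gives (b), with the same $\beta$.

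For (c), the induction hypothesis gives $\bigotimes_iM_\theta V_i\preccurlyeq R_{n+1}$. By Lemma 13, if $c_2$ is small, then
$$\chi_V(p,u)\le(1-3\delta)\chi_{R_{n+1}}(p,u)\quad\text{for }p\ge1/2 .$$
Now (2) and (3) give $\chi_{M_\theta V}\le(1-3\delta)\chi_{M_\theta R_{n+1}}\le\chi_{M_{\theta'}R_{n+1}}$. This completes the induction.

At height $n^*+1$, properties (a) and (c) yield $d\,\iota(M_\theta Q_v)<\sigma_0$ for every vertex and every algorithm. By Corollary 2, $\iota_L(\theta)=0$. Hence
$$\theta_L\ge(1+c_2L^{-2/k})\theta_c .\qquad∎$$

### C. Hard Models

It remains to exhibit kernels that satisfy the hypotheses. For the Potts model, (H2) is due to Sly [15]. The argument below also covers nearby kernels.

**Proposition 17.** The Potts model with $q\ge5$ satisfies (H1) and (H2). For every $q\ge2$, some pair $(\pi,K)$ satisfies (H1) and (H2).

*Proof.* Let $\pi$ give mass at most $1/5$ to at least $q-1$ states, which we call light. First take $K=I$.

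For a light state $x$, let $f_x$ be its indicator, centered and normalized. Then
$$(\mathbb Ef_x^3)^2=\frac{(1-2\pi(x))^2}{\pi(x)(1-\pi(x))}\ge\frac94 .$$
Let $\psi_x(s)$ be the variance of $\mathbb E[f_x(X)\mid\sqrt sf_x(X)+Z]$, with $Z$ standard normal. This function is increasing, and the low-SNR expansion of the minimum mean-square error [25] reads
$$\psi_x(s)=s+\big(\tfrac12(\mathbb Ef_x^3)^2-1\big)s^2+O(s^3).$$
So there are $s>0$ and $\kappa<1$ with $\psi_x(s)>s/\kappa$ for every light $x$.

Put $d\theta^2=\kappa$. Separating $x$ from the other states is a lumping. By Claim 14, the information $\iota_n$ of this two-state process satisfies $\iota_{n+1}=\psi_x(\kappa\iota_n)+o(1)$, with $\iota_0=1$. For large $d$, it follows that $\iota_n\ge s/\kappa$ for all $n$. By data processing, $\langle u,\Gamma_{W_{\theta,n}}u\rangle\ge s\langle u,f_x\rangle^2$. The $f_x$ span $\mathcal H$, so
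$$cI\le\Gamma_{W_{\theta,n}}\le I,$$
uniformly in $n$ and large $d$.

Now let $\tilde K$ be reversible with respect to $\pi$ and close enough to $I$, and put $\tilde\theta=\kappa^{-1/4}\theta$. The last display and (4) give $\tilde M_{\tilde\theta}W_{\theta,n}\succcurlyeq M_\theta W_{\theta,n}$ for all $n$ and large $d$. By induction, $\tilde W_{\tilde\theta,n}\succcurlyeq W_{\theta,n}$. So the ratio in (H2) for $\tilde K$ is at most $\tilde\theta\sqrt d=\kappa^{1/4}<1$.

For the Potts model with $q\ge5$, all states are light, and no proper partition is preserved by all permutations. This proves the first statement.

For general $q$, choose the symmetric off-diagonal weights $\pi(x)\tilde K(x'|x)$ small, positive and generic. Each proper lumping would impose a nontrivial linear equation on these weights. There are finitely many partitions, so a generic choice admits none. ∎

Two cases are left open. We do not know whether Theorem 11 holds at small degrees. For the four-state Potts model with large $d$, the Kesten–Stigum bound is tight [16], so Theorem 3 gives $O(L^{-2})$, but we have not verified the linear-growth hypothesis needed for a matching lower bound.

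## Appendix: Proof of Lemma 9

All constants here depend only on $\beta$ and the dimension $k$.

First consider probability densities bounded by $\beta^{-2}$ and supported in the ball of radius $1/\beta$. Their covariances are at least $cI$. Their characteristic functions have bounded $L^2$ norm, and satisfy
$$|\varphi(\omega)|\le1-c\min\{\|\omega\|^2,1\}.$$
Indeed, the part of the ball where $\langle\omega,z\rangle$ is within $t\min\{\|\omega\|,1\}$ of a given phase, modulo a full period, has volume $O(t)$.

Take $r$ independent vectors with such densities, center their sum, and divide it by $\sqrt r$. On bounded sets, its characteristic function differs by $o(1)$ from that of the matching Gaussian. It is at most $e^{-c\|\omega\|^2}$ in modulus for $\|\omega\|\le\sqrt r$. Its absolute integral over the remaining region is $O(r^{k/2}(1-c)^{r-2})$. By Fourier inversion, the two densities are uniformly close. Since these Gaussians form a tight family, the total variation distance is $o(1)$.

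Now let $j=\lceil N^{3/4}\rceil$. Let $S'$ be the sum of $j$ spread summands, and $S''$ the sum of the others. Each spread summand is drawn from its spread component with probability $\beta$. With probability $1-o(1)$, this happens at least $\beta j/2$ times. Condition on these choices and apply the previous paragraph. It follows that $S'$ is within total variation $o(1)$ of $T+\sqrt{cj}\,Z$, where $Z$ is standard Gaussian and $T$ is independent of $Z$.

For any measurable $F$ with values in $[0,1]$, the function $z\mapsto\mathbb EF(z+T+\sqrt{cj}\,Z)$ has third derivatives $O(j^{-3/2})$. Replace the summands of $S''$, one at a time, by Gaussians with the same covariance. The total change in expectation is $O(Nj^{-3/2})=o(1)$. Thus $S'+S''$ is within $o(1)$ of $S'+Z''$, where $Z''$ is an independent centered Gaussian with covariance $N\Sigma-O(j)$.

Finally, $\mathbb E\|S'\|=O(\sqrt j)$. Removing $S'$ and restoring the covariance $N\Sigma$ changes the law by $O(\sqrt{j/N})=o(1)$ in total variation. ∎

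## References

[1] R. G. Gallager, *Low-Density Parity-Check Codes*. MIT Press, 1963.

[2] T. Richardson and R. Urbanke, "The capacity of low-density parity-check codes under message-passing decoding," *IEEE Trans. Inf. Theory*, 2001.

[3] B. M. Kurkoski, K. Yamaguchi, and K. Kobayashi, "Noise thresholds for discrete LDPC decoding mappings," *Proc. IEEE GLOBECOM*, 2008.

[4] I. Tal and A. Vardy, "How to construct polar codes," *IEEE Trans. Inf. Theory*, 2013.

[5] I. Tal, "On the construction of polar codes for channels with moderate input alphabet sizes," *IEEE Trans. Inf. Theory*, 2017.

[6] A. Kartowsky and I. Tal, "Greedy-merge degrading has optimal power-law," arXiv:1703.04923.

[7] A. Bhatt, B. Nazer, O. Ordentlich, and Y. Polyanskiy, "Information-distilling quantizers," *IEEE Trans. Inf. Theory*, 2021.

[8] O. Ordentlich and I. Tal, "An upgrading algorithm with optimal power law," arXiv:2004.00869.

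[9] W. Evans, C. Kenyon, Y. Peres, and L. J. Schulman, "Broadcasting on trees and the Ising model," *Ann. Appl. Probab.*, 2000.

[10] H. Kesten and B. P. Stigum, "Additional limit theorems for indecomposable multidimensional Galton–Watson processes," *Ann. Math. Statist.*, 1966.

[11] P. M. Bleher, J. Ruiz, and V. A. Zagrebnov, "On the purity of the limiting Gibbs state for the Ising model on the Bethe lattice," *J. Stat. Phys.*, 1995.

[12] E. Mossel, "Recursive reconstruction on periodic trees," *Random Structures Algorithms*, 1998.

[13] V. Jain, F. Koehler, J. Liu, and E. Mossel, "Accuracy-memory tradeoffs and phase transitions in belief propagation," *Proc. COLT*, 2019, arXiv:1905.10031.

[14] E. Mossel, "Reconstruction on trees: beating the second eigenvalue," *Ann. Appl. Probab.*, 2001.

[15] A. Sly, "Reconstruction for the Potts model," *Ann. Probab.*, 2011.

[16] E. Mossel, A. Sly, and Y. Sohn, "Exact phase transitions for stochastic block models and reconstruction on trees," *Proc. STOC*, 2023.

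[17] S. Janson and E. Mossel, "Robust reconstruction on trees is determined by the second eigenvalue," *Ann. Probab.*, 2004.

[18] C. Borgs, J. Chayes, E. Mossel, and S. Roch, "The Kesten–Stigum reconstruction bound is tight for roughly symmetric binary channels," *Proc. FOCS*, 2006.

[19] H. Roozbehani and Y. Polyanskiy, "Low density majority codes and the problem of graceful degradation," arXiv:1911.12263.

[20] Y. Gu, H. Roozbehani, and Y. Polyanskiy, "Broadcasting on trees near criticality," arXiv:2005.07801.

[21] M. Aizenman and G. Grimmett, "Strict monotonicity for critical points in percolation and ferromagnetic models," *J. Stat. Phys.*, 1991.

[22] A. Makur and Y. Polyanskiy, "Comparison of channels: criteria for domination by a symmetric channel," *IEEE Trans. Inf. Theory*, 2018.

[23] D. Sutter and J. M. Renes, "Universal polar codes for more capable and less noisy channels and sources," arXiv:1312.5990.

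[24] Yu. V. Prokhorov, "A local theorem for densities," *Dokl. Akad. Nauk SSSR*, 1952.

[25] D. Guo, Y. Wu, S. Shamai, and S. Verdú, "Estimation in Gaussian noise: properties of the minimum mean-square error," *IEEE Trans. Inf. Theory*, 2011.
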